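# On Sparse Universal Conditional Truncated Densities Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional truncated densities Bayesian networks (ctdBNs) can approximate every Lipschitz density, and their inference is fast when their treewidth is small. These two properties conflict: the approximation theorem uses a complete graph, and for joint densities no smaller graph will do. We ask which graphs suffice when a ctdBN is judged by what its inference algorithm returns, namely posterior marginals under arbitrary soft evidence. We prove that a graph is universal in this sense if and only if every node subject to an independence constraint has at least two continuous parents. With $k$ intervals per variable, the optimal error for Lipschitz densities has order $k^{-1/2}$ with two such parents. With three it has order $1/k$, which even the complete graph cannot improve. The results extend to joint posteriors of several variables and, for junction trees, give the exact order for each positive Lipschitz target. These errors are weighted by the probability of the evidence. For tractable targets we remove the weight: every junction tree model over continuous observables, with or without hidden variables, is simulated by a ctdBN of treewidth two and polynomial size, under all evidence of bounded sharpness, however improbable.

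*Keywords:* Bayesian network, continuous random variable, universal approximation, treewidth, soft evidence, cut distance

## 1. Introduction

A Bayesian network (BN) [1] owes its efficiency to its missing arcs. Each missing arc asserts a conditional independence, and small treewidth requires many such assertions. Designers therefore expect to choose between a sparse graph, which is tractable but may be wrong, and a dense graph, which is safe but unusable.

This choice is visible in the ctdBNs of Cortijo and Gonzales [2]. A ctdBN cuts the domain of each continuous variable into intervals, puts a discrete BN on the interval indices, and attaches a univariate density to each interval. Cortijo and Gonzales prove that ctdBNs approximate every Lipschitz mixed distribution. They also compute all posterior marginals with $O(nk^{w+1})$ table operations, for $n$ variables, $k$ intervals and treewidth $w$. But their approximating network is complete, so that $w=n-1$.

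Their inference algorithm, however, never outputs the joint density. It receives one belief function per variable and returns one posterior marginal per variable. This suggests the question studied here: **how many arcs does a ctdBN need in order to give the right answers to all such queries?**

The answer does not grow with $n$. Chain the continuous variables in any order, and give each the two previous ones as parents. This network can reproduce the posterior marginals of every density, even a density with no conditional independence at all. With three parents, it does so at the same rate as the complete graph. With one parent it cannot, however many intervals are used. The reason is that the fine positions of two variables can jointly store information that separate beliefs about them cannot read. The intervals then play the role of hidden variables. We characterize all the graphs for which this works and obtain matching upper and lower bounds on the error.

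Section 2 recalls the model and discusses earlier work. Section 3 states the results for a prescribed graph, for a prescribed junction tree, and for improbable evidence. Section 4 gives an example and shows that ordinary frequency counting finds such networks. Section 5 concludes, and the appendix contains the proofs.

## 2. Related Works

The variables are $X_i$, $i\in V=\{1,\dots,n\}$, with $n\ge2$, and $X_S=(X_i)_{i\in S}$. At least one variable is continuous. Continuous variables range over $[0,1]$; after an increasing change of variable, our universality statements also cover the real line. Discrete variables have finite domains with at least two values. Densities are taken with respect to the product of Lebesgue and counting measures, and "Lipschitz" refers to the continuous coordinates. We write $P(\varphi)=\int\varphi\,dP$ and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Definition 1 (ctdBN [2]).** *Partition the domain of each continuous variable into finitely many intervals, called bins. Let $Z_i$ be the bin of $X_i$, with $Z_i=X_i$ for discrete variables. A ctdBN whose structure is the directed acyclic graph (DAG) $G$ on $V$ is a distribution with density*
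$$q(z)\prod_{i\text{ continuous}}f_i(x_i\mid z_i),$$
*where $q$ factorizes according to $G$ and each truncated density $f_i(\cdot\mid z_i)$ is a probability density on the bin $z_i$.*

A ctdBN *has $k$ bins* if every $Z_i$ has at most $k$ values, where $k\ge2$. Its treewidth is that of the moral graph of $G$. As in [2], *evidence* is a product $e(x)=\prod_ie_i(x_i)$ of measurable beliefs with values in $[0,1]$, and $P(\varphi\mid e)=P(\varphi e)/P(e)$.

A similar generative view of discretization appears in [3]. The approximation results of [2] concern the joint density, and the only sparsity they retain is a decomposition into independent components. Work on approximation by sparse graphs [4, 5] and on adaptive discretization [6] mostly uses the Kullback–Leibler divergence. Greiner, Grove and Schuurmans [7] proposed judging a possibly misspecified network by its answers to a given distribution of queries. Here one network must answer all queries. Wang, Zhang and Chen [8] approximate a BN by a tree with hidden variables. Our networks have no additional variables.

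The closest results concern limits of conditional independence. At one extreme, conditional independence survives convergence in total variation [9], so no incomplete DAG is universal for joint densities. At the other extreme, weak convergence preserves very little. Functional dependence can imitate independence [10]. Shah and Peters [11] conceal one variable in the low-order digits of another to show that conditional independence is hard to test. Boeken et al. [12] show that a single conditional independence model is weakly dense when the conditioning space has no isolated point.

We borrow the idea of concealment from this work. But soft evidence can inspect the digits of any one variable, so those constructions fail here, and Proposition 2 shows that they cannot be repaired. To our knowledge, the threshold between the two extremes, its description for arbitrary graphs, and the associated rates were not known.

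Several of our tools are classical. Our basic metric is the cut distance of Frieze and Kannan [13]. The upper bounds combine Matérn's hard-core thinning [14] with Horvitz–Thompson weights [15]. The lower bounds use Khintchine's inequality in the manner of Littlewood [16] and of Bohnenblust and Hille [17]. Section 3.3 uses the inner-product extractor [18], following its use for leakage-resilient storage [19].

## 3. Sparse Universal ctdBNs

We allow joint posteriors of up to $r\ge1$ variables. The task considered in [2] is $r=1$.

**Definition 2 (Query distance).** *An $r$-test is a function*
$$\varphi(x)=g(x_S)\prod_{i\notin S}e_i(x_i),\qquad |S|\le r,$$
*whose factors are measurable with values in $[0,1]$. The query distance is $d_r(P,Q)=\sup_\varphi|P(\varphi)-Q(\varphi)|$, where $\varphi$ ranges over all $r$-tests.*

Thus $d_1$ is the cut distance and $d_n=\mathrm{TV}$. The next lemma shows that $d_r$ measures the quality of inference.

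**Lemma 1.** *Let*
$$\Delta_r(P,Q)=\sup_{e:\,P(e)>0}\ \max_{|S|\le r}\ P(e)\,\mathrm{TV}\big(P(X_S\mid e),\,Q(X_S\mid e)\big),$$
*where the total variation is taken to be $1$ if $Q(e)=0$. Then $\Delta_r\le d_r\le n\Delta_r$.*

So $d_r(P,Q)\le\varepsilon$ guarantees that every posterior is correct within $\varepsilon/P(e)$. Conversely, a lower bound on $d_r$ yields a query that is answered badly. Below, the *best error* of a class of ctdBNs is the infimum of $d_r(P,Q)$ over $Q$ in that class. Asymptotic estimates refer to $k\to\infty$, with constants that may depend on $P$, $n$ and $r$.

### 3.1. Approximation with a prescribed graph

**Definition 3 (Continuous in-degree).** *A node $v$ of $G$ is constrained if some other node is neither a parent nor a descendant of $v$. The continuous in-degree $\kappa(G)$ is the least number of continuous parents of a constrained node. For a complete DAG, $\kappa(G)=\infty$.*

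For example, the *chain of order $w$* gives each node its $w$ immediate predecessors as parents, or all its predecessors if there are fewer. On $n\ge w+2$ continuous variables, it has treewidth $w$ and $\kappa=w$.

Our first proposition says that the graph of a ctdBN can be exchanged for any other graph whose parent configurations are all sufficiently improbable.

**Proposition 1.** *Let $P$ be a ctdBN with $k$ bins and any structure, and let $G$ be any DAG. Let $\rho$ be the largest probability under $P$ of a value of $Z_{\mathrm{Pa}(v)}$, over the constrained nodes $v$ of $G$, with $\rho=0$ if there are none. Some ctdBN $Q$ with structure $G$, and with the same bins and truncated densities as $P$, satisfies*
$$d_r(P,Q)\le4\sqrt{n^3\rho\,(k^r+nk)}.$$

The network $Q$ stores a weighted sample from $P$. The sample is large enough to answer all the queries, yet small enough that the parents of any constrained node identify the sample point. There are two obstructions to doing better.

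**Proposition 2.**

1. *Let $A,B,T\subset V$ be disjoint, and let $T$ contain $t$ continuous variables. Suppose that $X_A\perp X_B\mid X_T$ fails under $P$. There is $c>0$, independent of $k$, such that every ctdBN $Q$ with $k$ bins in which $Z_A\perp Z_B\mid Z_T$ satisfies*
$$d_r(P,Q)\ge c\,k^{-\max\{0,\,t-r\}/2}.$$
2. *Let $P$ have a positive Lipschitz density under which some continuous variable is not independent of the others. There is $c>0$ such that every ctdBN $Q$ with $k$ bins, whatever its structure, satisfies $d_r(P,Q)\ge c/k$.*

Both bounds allow arbitrary cut points and arbitrary truncated densities. They match Proposition 1. Put
$$\alpha(t)=\begin{cases}0&\text{if }t\le r,\\ 1/2&\text{if }t=r+1,\\ 1&\text{if }t\ge r+2.\end{cases}$$

**Corollary 1.** *Let $G$ be any DAG.*

1. *Every distribution with a density is a $d_r$-limit of ctdBNs with structure $G$ if and only if $\kappa(G)\ge r+1$.*
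2. *For every Lipschitz density, the best error with structure $G$ and $k$ bins is $O(k^{-\alpha(\kappa(G))})$. For some positive Lipschitz density, it is $\Theta(k^{-\alpha(\kappa(G))})$.*

The upper bound hides no exponential factor. Suppose that all variables are continuous, the density is $M$-Lipschitz for the Euclidean norm, and $\kappa(G)\ge3$. Then the proof gives
$$d_1(P,Q)\le\frac{M\sqrt n+4\sqrt{n^3(n+1)(1+M\sqrt n)}}{k}.\tag{1}$$
Hence a chain of order three, of size polynomial in $n$, $M$ and $1/\varepsilon$, achieves error $\varepsilon$.

### 3.2. Approximation with a prescribed junction tree

Inference costs are governed by junction trees, and for these the answer can be given target by target. A ctdBN is *supported by* a junction tree $\mathcal T$ on $V$ if the law of $Z$ is a product of nonnegative functions of the cliques. Equivalently, it has a structure whose families all lie in cliques of $\mathcal T$.

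An edge of $\mathcal T$ with separator $T$ splits $V\setminus T$ into two sets $A$ and $B$. We say that $P$ *respects* this edge if $X_A\perp X_B\mid X_T$. A density factorizes over the cliques exactly when it respects every edge [20].

**Proposition 3.** *Let $P$ have a density. Let $s$ be the least number of continuous variables in the separator of an edge of $\mathcal T$ that $P$ does not respect, with $s=\infty$ if there is no such edge.*

1. *$P$ is a $d_r$-limit of ctdBNs supported by $\mathcal T$ if and only if $s\ge r+1$.*
2. *Suppose that the density is positive and Lipschitz, and that some continuous variable is not independent of the others. Then the best error of ctdBNs with $k$ bins supported by $\mathcal T$ is $\Theta(k^{-\alpha(s)})$.*

For posterior marginals, therefore, a separator containing two continuous variables imposes no restriction in the limit. A separator containing three does not even affect the rate.

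**Corollary 2.** *Let all variables be continuous. Let $P$ have a positive Lipschitz density that factorizes over no junction tree of width at most $w$. The best error of all ctdBNs with $k$ bins and treewidth at most $w$ is $\Theta(k^{-\alpha(w)})$.*

Table 1 gives the consequences for $r=1$. For small $\varepsilon$, the complexity bound of [2] is minimized at treewidth three.

| Treewidth $w$ | Best error | Bins for error $\varepsilon$ | Resulting $k^{w+1}$ |
|---|---|---|---|
| $1$ | $\Theta(1)$ | unattainable | – |
| $2$ | $\Theta(k^{-1/2})$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-6})$ |
| $3$ | $\Theta(k^{-1})$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-4})$ |
| $n-1$ | $\Theta(k^{-1})$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-n})$ |

Table 1: Posterior marginals of a fixed positive Lipschitz density that has no factorization of width three.

### 3.3. Inference under improbable evidence

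When many variables are observed, $P(e)$ can be exponentially small, and a guarantee of the form $\varepsilon/P(e)$ says little. We now remove this dependence for targets that have a tractable representation. What matters instead is how concentrated each individual belief is within a bin of the target.

**Definition 4 (Sharpness).** *Relative to a ctdBN, evidence $e$ has sharpness at most $L$ if, for every $i$ and every bin $z_i$,*
$$\int e_i(x)^2f_i(x\mid z_i)\,dx\le L\left(\int e_i(x)f_i(x\mid z_i)\,dx\right)^2.$$

It suffices that, on each bin, the maximum of each belief is at most $L$ times its mean. Beliefs that are constant on bins have sharpness $1$. The experiments of [2] use Gaussian beliefs. One with standard deviation $\sigma$ and center in $[0,1]$ has a $\sigma^{-2}$-Lipschitz logarithm, so its sharpness is at most $1+\sigma^{-2}$ for uniform truncated densities.

**Proposition 4.** *Let $X_1,\dots,X_n$ be continuous. Let $P$ be their law in a ctdBN that may also contain unobserved discrete variables. Suppose that its discrete part has a junction tree in which every clique has at most $K$ configurations. Let $L\ge1$ and $0<\varepsilon<1$.*

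*There is a ctdBN $Q$ on $X_1,\dots,X_n$ alone, with treewidth at most two and at most $cK^{19}(nL/\varepsilon)^6$ bins, where $c$ is an absolute constant, such that*
$$\left|\frac{Q(e)}{P(e)}-1\right|\le\varepsilon\qquad\text{and}\qquad\mathrm{TV}\big(P(X_i\mid e),Q(X_i\mid e)\big)\le\varepsilon$$
*for every $i$ and every evidence $e$ with $P(e)>0$ and sharpness at most $L$ relative to the given ctdBN.*

Thus both higher treewidth and hidden variables can be eliminated at polynomial cost. The statement cannot be strengthened in either of the following ways.

- Two cannot be replaced by one. Since $e_i=2\cdot\frac{1+e_i}{2}-1$, the guarantee for $L=2$ implies $d_1(P,Q)\le3^n\varepsilon$. For small $\varepsilon$, Proposition 3 excludes this at treewidth one, unless $P$ already factorizes over a tree.
- The bound on sharpness cannot be dropped. A relative error of $\varepsilon$ on all boxes implies $\mathrm{TV}(P,Q)\le\varepsilon$. For small $\varepsilon$, Proposition 3 with $r=n$ excludes this, unless $P$ already has a factorization of width two.

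## 4. Illustrations

### 4.1. Comparison with joint approximation

Let $\xi=1$ on $[0,1/2)$ and $\xi=-1$ on $[1/2,1]$, and consider the parity density $1+\prod_{i=1}^n\xi(x_i)$. Any two variables are dependent given all the others. By Proposition 2 with $r=n$, approximating this density arbitrarily well in total variation requires treewidth $n-1$. The same then holds for the uniform norm used in [2].

On the other hand, adding the running parities as unobserved variables gives a junction tree with $K=8$. By Proposition 4, treewidth two and $O((nL/\varepsilon)^6)$ bins suffice for all posterior marginals under evidence of sharpness $L$. This includes the query that reveals $n-1$ of the signs and asks for the last one.

### 4.2. Learning with a wrong structure

The phenomenon does not require specially designed tables.

**Proposition 5.** *Let $P$ have a Lipschitz density and let $r<\kappa(G)<\infty$. Take $k$ equal bins and uniform truncated densities. Estimate the tables of $G$ by relative frequencies from $N$ independent records, filling unobserved rows arbitrarily. The resulting ctdBN $\widehat Q$ satisfies, uniformly in $N$,*
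$$\mathbb E\,d_r(P,\widehat Q)=O\left(\frac1k+\sqrt{\frac{k^r}{N}}+\frac{N}{k^{\kappa(G)}}\right).$$

Maximum likelihood with a wrong graph is therefore consistent for inference whenever $k^r\ll N\ll k^{\kappa(G)}$. Some upper limit on $N$ is necessary. For a positive Lipschitz density $f$, letting $N\to\infty$ and then $k\to\infty$ produces the density $\prod_vf(x_v\mid x_{\mathrm{Pa}(v)})$. This differs from $f$ when the graph is wrong.

## 5. Conclusion

A ctdBN needs a complete graph to approximate arbitrary joint densities. To approximate their posterior marginals it needs only two continuous parents per constrained node, and three give the best possible rate. For junction trees, the only independences that restrict the attainable answers are those whose separators contain at most one continuous variable.

These are results about expressive power, and we have not evaluated the networks experimentally. Their arcs do not describe the dependences of the target, and they should not be used for queries of higher order than they were built for. Two questions remain open. The first is to describe the limits of ctdBNs on an arbitrary non-universal DAG, as Proposition 3 does for junction trees. The second is to find the best exponents in Proposition 4.

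## Appendix: proofs

**Proof of Lemma 1** If $Q(e)=0$, then $P(e)\le d_r$. Otherwise, let $E$ be an event of $X_S$ and let $a=Q(E\mid e)$. Then
$$P(e)\big(P(E\mid e)-a\big)=(1-a)(P-Q)(1_Ee)-a(P-Q)(1_{E^c}e).\tag{2}$$
Both $1_Ee$ and $1_{E^c}e$ are $r$-tests, so $\Delta_r\le d_r$.

Conversely, write an $r$-test as $h_1\cdots h_m$ with $m\le n$, placing the factor $g$ last. Put $\varphi_j=h_1\cdots h_j$ and $\varphi_0=1$. For $j\le m$, the function $e=\varphi_{j-1}$ is evidence, and
$$(P-Q)(\varphi_j)=P(e)\big[P(h_j\mid e)-Q(h_j\mid e)\big]+(P-Q)(e)\,Q(h_j\mid e).$$
Hence $|(P-Q)(\varphi_j)|\le\Delta_r+|(P-Q)(\varphi_{j-1})|$. This inequality is immediate if $P(e)$ or $Q(e)$ vanishes. Summing over $j$ gives $d_r\le n\Delta_r$. ■

The upper bounds rest on the following lemma.

**Lemma 2.** *Let $p$ be a distribution on a finite product set. Let $T_1,\dots,T_m$, $m\ge1$, be sets of coordinates such that $p(z_{T_j})\le\rho$ for all $j$ and $z$. There is a random nonnegative measure $\mu$ with the following properties.*

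1. *Two distinct points of its support never agree on any $T_j$.*
2. *Fix $D\ge6$ and a family of at most $2^D$ functions with values in $[0,1]$. With probability greater than $1/2$, every $\varphi$ in the family satisfies $|\mu(\varphi)-p(\varphi)|\le2\sqrt{(m+1)^3\rho D}$.*
3. *$\mu\le2\hat p$, where $\hat p$ is the empirical distribution of $N\ge1/(2m\rho)$ independent draws from $p$.*

**Proof of Lemma 2** Let $N=\lfloor1/(2m\rho)\rfloor+1$, and draw $Y_1,\dots,Y_N$ independently from $p$. Two points *conflict* if they agree on some $T_j$. A draw is *isolated* if it conflicts with no other draw.

A fixed point $z$ conflicts with one draw with probability $b(z)\le m\rho$. Given $Y_l=z$, the $l$-th draw is therefore isolated with probability
$$\theta(z)=(1-b(z))^{N-1}\ge1-(N-1)m\rho\ge\tfrac12.$$
Define
$$\mu=\frac1N\sum_{l\text{ isolated}}\frac{\delta_{Y_l}}{\theta(Y_l)}.$$
Properties 1 and 3 hold by construction, and $\mathbb E\mu=p$.

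Let $\mu'$ be built by the same rule, with the same weights, after omitting $Y_l$. Restoring $Y_l$ either adds one atom or removes the atoms that conflict with it. At most one atom of $\mu'$ agrees with $Y_l$ on each $T_j$, and every atom has mass at most $2/N$. Thus
$$-2m/N\le\mu(\varphi)-\mu'(\varphi)\le2/N.$$
Changing one draw consequently changes $\mu(\varphi)$ by at most $2(m+1)/N$.

McDiarmid's inequality [21] states that a function of $N$ independent variables, with differences bounded by $a$, deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2/(Na^2))$. Here it gives
$$\Pr\big(|\mu(\varphi)-p(\varphi)|>\delta\big)\le2\exp\left(-\frac{\delta^2}{4(m+1)^3\rho}\right).$$
For $\delta=2\sqrt{(m+1)^3\rho D}$, the union bound over the family is at most $2^{D+1}\exp(-D)<1/2$. ■

**Proof of Proposition 1** Suppose that $P$ and $Q$ share their bins and truncated densities, and let $p$ and $q$ be their laws of $Z$. The conditional expectation of an $r$-test given $Z$ is an $r$-test of $Z$, and it is the same under both distributions. The difference $(p-q)(\varphi)$ is affine in each factor of $\varphi$. Therefore
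$$d_r(P,Q)=\max_{\varphi\in\Phi}|p(\varphi)-q(\varphi)|,\tag{3}$$
where $\Phi$ consists of the nonzero $r$-tests of $Z$ with $\{0,1\}$-valued factors.

To specify such a test, each variable is either put in $S$ or given a nonempty set of values. This makes at most $2^k$ choices per variable. There are then at most $2^{k^r}$ choices of $g$. So $|\Phi|\le2^D$ with $D=k^r+nk\ge6$.

Fix a topological order of $G$. Let $T_1,\dots,T_m$ be the parent sets of the nodes that do not have all their predecessors as parents. These nodes are constrained, and $m\le n-1$. If $m=0$, take $Q=P$. Otherwise put $\delta=2\sqrt{n^3\rho D}$. We may assume $\delta<1$, since $d_r\le1$.

By Lemma 2, some $\mu$ has Property 1 and is within $\delta$ of $p$ on $\Phi$. As $1\in\Phi$, the distribution $q=\mu/\mu(1)$ is well defined, and for $\varphi\in\Phi$,
$$|q(\varphi)-p(\varphi)|\le q(\varphi)|1-\mu(1)|+\delta\le2\delta.\tag{4}$$

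It remains to check that $q$ factorizes according to $G$. The parents of a node $v$ are either all its predecessors or one of the sets $T_j$. In the second case their values determine the whole support point. In both cases, the conditional law of $Z_v$ given its predecessors equals its conditional law given its parents. ■

**Proof of Proposition 2** *Part 1.* Product events form a generating $\pi$-system. Hence there are product events $U$ of $X_A$ and $U'$ of $X_B$ such that
$$\gamma=\mathbb E_P\big|P(U\cap U'\mid X_T)-P(U\mid X_T)P(U'\mid X_T)\big|>0.$$

Consider the grid on the domain of $X_T$ with $m$ equal intervals for each continuous variable and singletons for the discrete ones. By martingale convergence, we can fix $m$ so that each of these three conditional probabilities is within $\gamma/6$, in $L^2(P)$, of a function constant on the cells. Refine the grid by the bins of $Q$. Each continuous coordinate now has at most $mk$ parts. Summing over the refined cells $R$, with null cells contributing zero, define
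$$\Gamma(P)=\sum_R\left|P(R\cap U\cap U')-\frac{P(R\cap U)P(R\cap U')}{P(R)}\right|.$$

Conditional expectation is the best $L^2$ approximation. So conditioning on the refined cell changes each of the three conditional probabilities by at most $\gamma/6$ in $L^2(P)$, and hence in $L^1(P)$. They take values in $[0,1]$, so $\Gamma(P)\ge\gamma/2$.

Under $Q$, each cell determines $Z_T$, and the $X_i$ are drawn independently within their bins. Since $Z_A\perp Z_B\mid Z_T$, it follows that $\Gamma(Q)=0$.

The function $y_3-y_1y_2/y_0$ has partial derivatives bounded by $1$ on the convex set $0\le y_1,y_2\le y_0$, and extends continuously to $y_0=0$. Consequently, for one product event $E$ among $U$, $U'$, $U\cap U'$ and the whole space, the array $M(R)=(P-Q)(R\cap E)$ satisfies $\|M\|_1\ge\gamma/8$.

Let $S$ consist of $\min\{r,t\}$ continuous variables of $T$, and let $m_i$ be the number of parts of coordinate $i$. For $y\in\mathbb R^{m_i}$ and independent uniform signs $\sigma_j$, Khintchine's inequality gives
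$$\mathbb E\Big|\sum_j\sigma_jy_j\Big|\ge\frac{\|y\|_2}{\sqrt3}\ge\frac{\|y\|_1}{\sqrt{3m_i}}.$$
Apply this to every line of an array along coordinate $i$, and add the results. It follows that summing out this coordinate against a suitable sign vector divides the $\ell^1$ norm by at most $\sqrt{3m_i}$.

Do so successively for all $i\in T\setminus S$, obtaining sign functions $\sigma_i(x_i)$. Let $\sigma_S(x_S)$ be the sign of the remaining array. Then
$$(P-Q)\Big(1_E\,\sigma_S\prod_{i\in T\setminus S}\sigma_i\Big)\ge\frac\gamma8\prod_{i\in T\setminus S}(3m_i)^{-1/2}.$$
Each sign function is a difference of two indicators, so the left side is at most $2^nd_r(P,Q)$. The product contains $\max\{0,t-r\}$ continuous coordinates, each with $m_i\le mk$. The other $m_i$ do not depend on $k$. This proves Part 1.

*Part 2.* Let $X_i$ be the dependent continuous variable, and let $a>0$ bound its marginal density from below. For some product event $E$ of the other variables, $h(x)=P(E\mid X_i=x)$ is not constant. It is Lipschitz, say with constant $b$, and its range is an interval of length $\ell>0$.

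The function $u(x)=Q(E\mid X_i=x)$ can be taken constant on each bin, so it has at most $k$ values. With $\sigma=\operatorname{sign}(h-u)$, we have $Q(\sigma1_E)=Q(\sigma u)$. Hence
$$\mathbb E_P|h(X_i)-u(X_i)|=(P-Q)(\sigma1_E)-(P-Q)(\sigma u)\le4d_1(P,Q).$$
The points of the range of $h$ at distance at least $\ell/(4k)$ from every value of $u$ have measure at least $\ell/2$. Their preimage has measure at least $\ell/(2b)$. Therefore $4d_r\ge4d_1\ge a\ell^2/(8bk)$. ■

**Proof of Corollary 1** Write $\kappa=\kappa(G)$. Let $P$ have a Lipschitz density, and let $P_k$ be its histogram on $k$ equal bins. This is a ctdBN with complete structure, and $\mathrm{TV}(P,P_k)=O(1/k)$. Since the density is bounded, Proposition 1 applies to $P_k$ with $\rho=O(k^{-\kappa})$. This proves the upper bound.

In the setting of (1), we have $\mathrm{TV}(P,P_k)\le M\sqrt n/k$ and $\rho\le(1+M\sqrt n)k^{-3}$, which gives the stated constant. Lipschitz densities are dense in total variation among all densities, so $\kappa\ge r+1$ implies universality.

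For the lower bounds, take the density proportional to $1+\frac12\xi_u(x_u)\xi_v(x_v)$, where $\xi_u$ and $\xi_v$ are nonconstant Lipschitz functions with mean zero, bounded by $1$. The variables $X_u$ and $X_v$ are dependent, and the pair is independent of the rest.

If $\kappa\le r+1$, choose a constrained node $v$ with $\kappa$ continuous parents, and a node $u$ that is neither a parent nor a descendant of $v$. Every ctdBN with structure $G$ satisfies $Z_u\perp Z_v\mid Z_{\mathrm{Pa}(v)}$, so Part 1 of Proposition 2 applies. In particular, it excludes universality when $\kappa\le r$. If $\kappa\ge r+2$, choose $u$ continuous and apply Part 2. ■

**Proof of Proposition 3** The lower bounds, and the necessity in Part 1, follow from Proposition 2. For $s\le r$ the upper bound is trivial. We prove it for $s>r$ and any positive Lipschitz density $f$.

Put $t=\min\{s,r+2\}$. Call an edge *thin* if its separator has fewer than $t$ continuous variables, and *thick* otherwise. Contracting the thick edges gives a junction tree $\mathcal T'$ with cliques $W_1,\dots,W_J$. Since $P$ respects all thin edges, $f=\prod_jf_{W_j}/\prod_{T\text{ thin}}f_T$.

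Use $k$ equal bins, let $p$ be the law of $Z$ under $P$, and set
$$\nu_0=\prod_jp_{W_j}\Big/\prod_{T\text{ thin}}p_T.$$
This is a probability distribution. Every marginal of $f$ is positive and Lipschitz, so it equals its cell average up to a factor $1+O(1/k)$. The ctdBN given by $\nu_0$ and uniform truncated densities is therefore within $O(1/k)$ of $P$ in total variation.

We replace the factors $p_{W_j}$, one at a time, by measures $\mu_j$. Let $\nu_j$ be the result after $j$ replacements. We require that:

- (a) $\mu_j$ is a product of nonnegative functions of the cliques of $\mathcal T$ merged into $W_j$;
- (b) $\mu_j(z_T)\le4p(z_T)$ for every thin separator $T$ adjacent to $W_j$ and every $z_T$;
- (c) $|\nu_j(\varphi)-\nu_{j-1}(\varphi)|=O(k^{-(t-r)/2})$ uniformly over the family $\Phi$ of (3).

If $W_j$ is a single original clique, keep $\mu_j=p_{W_j}$. Otherwise, apply Lemma 2 to $p_{W_j}$ and the thick separators inside $W_j$. We have $\rho=O(k^{-t})$ and $N=\Omega(k^t)$.

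For (a), suppose that on each original clique in $W_j$, the point $z$ agrees with some support point of $\mu_j$. The points associated with adjacent cliques agree on a thick separator, so they are equal. Hence $z$ is itself a support point. Thus $\mu_j$ is the product of one of its clique marginals and the indicators of the supports of its other clique marginals.

For (b), every value of a thin separator has probability $\Omega(k^{-(t-1)})$. Chernoff's bound gives
$$\Pr\big(\hat p(z_T)>2p(z_T)\big)\le\exp\big(-Np(z_T)/3\big)\le\exp(-\Omega(k)).$$
There are polynomially many such values, and $\mu_j\le2\hat p$. So (b) holds with probability tending to one.

For (c), root $\mathcal T'$ at $W_j$, and let $T_i$ be the separator from $W_i$ towards the root. Put $\lambda_i=\mu_i$ for $i<j$ and $\lambda_i=p_{W_i}$ for $i>j$. Then $\nu_j(\varphi)-\nu_{j-1}(\varphi)=(\mu_j-p_{W_j})(\tilde\varphi)$, where
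$$\tilde\varphi(z_{W_j})=\sum_{z_{V\setminus W_j}}\varphi(z)\prod_{i\ne j}\frac{\lambda_i(z_{W_i})}{p(z_{T_i})}.$$
Summing from the leaves and using (b) for $i<j$ shows that $0\le\tilde\varphi\le4^{J-1}$. These functions are fixed before $\mu_j$ is drawn, and there are at most $2^{k^r+nk}$ of them. Lemma 2 gives (c) with probability greater than $1/2$.

For large $k$, some $\mu_j$ therefore satisfies all three requirements. The final measure $\nu_J$ factorizes over $\mathcal T$. Normalizing it as in (4) and using (3) gives error $O(k^{-1}+k^{-(t-r)/2})=O(k^{-\alpha(s)})$.

It remains to prove sufficiency in Part 1. Let $f$ be any density with $s>r$, and form $\mathcal T'$ with $t=r+1$. Root it and number its cliques from the root downwards. With $T_1=\emptyset$, we have $f=\prod_jf(x_{W_j\setminus T_j}\mid x_{T_j})$.

Choose positive Lipschitz densities $g_j$ with $\|g_j-f_{W_j}\|_1\le\eta$, and put $g=\prod_jg_j(x_{W_j\setminus T_j}\mid x_{T_j})$. Replacing the factors from last to first gives
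$$\|f-g\|_1\le\sum_j\big\|f_{W_j}-f_{T_j}\,g_j(\cdot\mid\cdot)\big\|_1\le2J\eta.$$
The density $g$ is positive and Lipschitz, and it respects all thin edges. By the upper bound just proved, it is a limit of ctdBNs supported by $\mathcal T$. Now let $\eta\to0$. ■

**Proof of Corollary 2** For the upper bound, apply Corollary 1 to the chain of order $w$.

Conversely, every ctdBN of treewidth at most $w$ is supported by one of finitely many junction trees of width at most $w$ whose separators have at most $w$ variables. For each of them, $P$ fails to respect some edge, so $s\le w$. Also, the variables are not mutually independent, so one of them is not independent of the others. Proposition 3 gives the lower bound. ■

**Proof of Proposition 4** *Step 1: one hidden variable per observable.* We construct a rooted tree on $V$ and variables $H_v$ that form a BN on it, such that each $H_v$ has at most $K^3$ values and determines $Z_v$. Each node will have at most two children, and the root $o$ will have $H_o=Z_o$.

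The clique configurations of the given junction tree form a tree-shaped BN. Attach each $Z_i$ as a leaf to a clique containing it. Delete the subtrees that contain no such leaf, and marginalize out the nodes with one child. Replace each node with more than two children by a chain of copies. This gives a BN on a full binary tree, with leaves $Z_1,\dots,Z_n$ and internal variables $Y_t$ having at most $K$ values.

Let $R(t)$ be the rightmost leaf of the subtree rooted at $t$. For an internal node $t$ with left and right children $t'$ and $t''$, put
$$H_t=(Y_t,\,Z_{R(t')},\,Z_{R(t'')}).$$
Above the root, add a node $o$ whose variable $H_o$ is the rightmost leaf of the whole tree.

The copies of each $Z_i$ occupy a path. So the joint law of the $H_t$ is the product of the original tables and of indicators that adjacent copies agree. It factorizes over the tree formed by $o$ and the internal nodes, and is thus a BN on that tree. Identify $t$ with $R(t')$, and $o$ with the rightmost leaf. This is a bijection onto $V$, because leaves and internal nodes alternate in the in-order traversal.

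*Step 2: the network.* Choose $N=2^h$ with $K^3\le N<2K^3$, and regard each $H_v$ as an element of $\mathbb F_2^h$. Let $\mathbb F$ be the smallest field of characteristic two with
$$|\mathbb F|-1\ge(2nLN/\varepsilon)^2.$$
Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2^h$.

Given $H$, independently for each $v\ne o$, draw $A_v$ uniformly from $\mathbb F\setminus\{0\}$ and then $B_v$ uniformly from $\{b:\pi(A_vb)=H_v\}$. The *label* $\Lambda_v$ of a node consists of $B_v$, if $v\ne o$, and of $A_u$ for each child $u$ of $v$. Thus $H_v$ is stored across the two ends of the edge above $v$.

Cut each bin of $X_v$ into intervals of equal mass under its truncated density, one for each value of $\Lambda_v$. Restrict and renormalize the truncated density on these intervals. Let $Q$ be obtained by taking $(Z_v,\Lambda_v)$ as the new bin index. The number of bins is at most $K|\mathbb F|^3\le cK^{19}(nL/\varepsilon)^6$.

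Generate the variables from the root downwards, and let $u$ be the tree parent of $v$. Given everything generated earlier, the law of $(Z_v,\Lambda_v)$ depends only on $H_u$ and $A_v$. The value $A_v$ belongs to $\Lambda_u$. If $u=o$, then $H_u=Z_u$. Otherwise $H_u=\pi(A_uB_u)$ is determined by the labels of $u$ and of its parent.

So $Q$ is a ctdBN in which the parents of each node are its parent and grandparent in the tree. Eliminating the leaves first shows that its treewidth is at most two.

*Step 3: the error.* Given $H$, the distribution $P$ corresponds to independent uniform labels. Relative to these, the labels under $Q$ have density
$$\prod_{v\ne o}\big(1+M_v(A_v,B_v)\big),\qquad M_v(a,b)=N\,1_{\{\pi(ab)=H_v\}}-1=\sum_{\chi\ne1}\chi(H_v)\,\chi(\pi(ab)),$$
where $\chi$ ranges over the nontrivial characters of $\mathbb F_2^h$.

All $L^2$ norms below use uniform probability measures. For each such $\chi$, the functions $b\mapsto\chi(\pi(ab))$, $a\ne0$, are distinct characters of $\mathbb F$, hence orthonormal. By Bessel's inequality, the operator with kernel $\chi(\pi(ab))$ has norm at most $(|\mathbb F|-1)^{-1/2}$. Consequently,
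$$\|M_v\|\le N(|\mathbb F|-1)^{-1/2}\le\lambda:=\frac{\varepsilon}{2nL}.$$

Let $e$ have sharpness at most $L$, and let $e'$ be any evidence with $e'_v\le e_v$ for all $v$. Fix $H$, and hence $Z$. Let $m_v$ be the mean of $e_v$ on the original bin $Z_v$, so that $P(e\mid H)=\prod_vm_v$. Let $\varphi_v(\Lambda_v)$ be the mean of $e'_v$ on the new bin. By Jensen's inequality and sharpness,
$$\mathbb E\varphi_v\le m_v,\qquad\|\varphi_v\|_2\le\sqrt L\,m_v.$$
Expanding the product, with expectations over uniform labels, gives
$$Q(e'\mid H)-P(e'\mid H)=\sum_{\emptyset\ne I\subseteq V\setminus\{o\}}\mathbb E\Big[\prod_{v\in V}\varphi_v\prod_{v\in I}M_v\Big].$$

Regard $I$ as a set of tree edges, and average out the label coordinates that these edges do not use. This does not increase $L^2$ norms. A node not touched by $I$ contributes a factor of at most $m_v$.

At most $2|I|$ nodes are touched. Split them by the parity of their depth. Each edge of $I$ joins the two classes and has its own pair of coordinates. The remaining expectation is therefore a bilinear form, evaluated at the tensor products of the node functions of the two classes. Its operator is a tensor product of $|I|$ operators $M_v$ or their transposes, so it has norm at most $\lambda^{|I|}$.

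The term indexed by $I$ is thus at most $(\lambda L)^{|I|}\prod_vm_v$ in absolute value. Summing over $I$ and averaging over $H$ yields
$$|Q(e')-P(e')|\le\big((1+\lambda L)^{n-1}-1\big)P(e)\le\big(\exp(\varepsilon/2)-1\big)P(e)\le\varepsilon P(e).$$
Taking $e'=e$ proves the first assertion. For an event $E$ of $X_i$, taking $e'=1_Ee$ and $e'=1_{E^c}e$ in (2) proves the second. ■

**Proof of Proposition 5** Let $p$ be the law of $Z$, let $\hat p$ be its empirical law, and let $\hat q$ be the fitted discrete network. Use the sets $T_j$ from the proof of Proposition 1, and define isolated records as in Lemma 2.

Let $z$ be an isolated record. If the parent set of $v$ is some $T_j$, then the empirical probability of $z_v$ is $1$, both given its parents and given all its predecessors. For every other node these two conditioning sets coincide. Hence $\hat q(z)=\hat p(z)$.

It follows that $\mathrm{TV}(\hat p,\hat q)=\sum_z\max\{0,\hat p(z)-\hat q(z)\}$ is at most the fraction of non-isolated records. The expectation of this fraction is at most $nN\rho=O(Nk^{-\kappa(G)})$.

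Hoeffding's maximal inequality gives
$$\mathbb E\max_{\varphi\in\Phi}|\hat p(\varphi)-p(\varphi)|\le\sqrt{\frac{\ln(2|\Phi|)}{2N}}=O\left(\sqrt{k^r/N}\right).$$
Equation (3) and the histogram error $O(1/k)$ complete the proof. ■
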